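# Spectral and Spatial Diversity Add: Exact Thresholds for Multichannel Morphological Component Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel Morphological Component Analysis splits an $m\times t$ data matrix into components, each sparse in the tensor product of a spectral basis and a spatial basis. Separation is expected to be easier when the components differ in both bases, because the two coherences then multiply. This paper determines how much easier it is for independent random bases. The sparsest decomposition is guaranteed to be unique below $(m+t)/2$ coefficients, and no further. We compute the worst-case threshold of Basis Pursuit exactly, to first order, at every aspect ratio. It is about $0.478\,t$ when $m=t$ and $0.211\,t$ when $1\ll m\ll t$, for any fixed number of components. With a shared spectral basis it is at most $0.201\,t$. The only obstruction is a family of null vectors made of one row and one column. As a consequence, Basis Pursuit recovers $o(mt/\log^4m)$ coefficients whenever no row or column is more than $23.9\%$ full, and this constant is sharp. For bounded $t/m$, polynomially many linear programs reach the uniqueness limit.

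## Introduction

Consider data made of $m$ channels with $t\ge m$ samples each, stored in a real $m\times t$ matrix $\mathbf X$. In the multichannel Morphological Component Analysis (mMCA) of Bobin, Moudden, Fadili and Starck [1], $\mathbf X$ is a sum of components
$$\mathbf X=\Psi\alpha:=\sum_{d=1}^D\Xi_d\,\alpha_d\,\Phi_d . \tag{1}$$
Here $\Xi_d$ is an orthonormal spectral basis, $\Phi_d$ is an orthonormal spatial basis, and $\alpha_d$ is sparse. As its regularization parameter tends to zero, the mMCA objective reduces to Basis Pursuit (BP):
$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\Psi\beta=\mathbf X. \tag{2}$$

Two components may differ in their spectral basis, in their spatial basis, or in both. Section 1.1 of [1] calls the last case *both morphologies*, and suggests that it is the easiest because the coherence drops to the product $\mu_\Xi\mu_\Phi$. We ask: **how many more coefficients can actually be separated when both morphologies differ?**

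Existing results do not settle this. For random bases, coherence bounds [1–4] certify a number of coefficients of order $\sqrt{mt/(\log m\log t)}$. A restricted isometry argument on the spatial factor, in the spirit of the Kronecker estimates of [5, 6], gives an unspecified multiple of $t$ and makes no use of spectral diversity. The demixing theory of [7] requires a uniformly random rotation of the whole of $\mathbb R^{mt}$, which is not separable. Its worst-case ("strong") thresholds are lower bounds, as are those of [8] for Gaussian matrices.

**Contributions :** Section 1 shows that the two diversities add rather than multiply, and gives the exact strong threshold of BP. To our knowledge, it is the first such threshold for a random union of orthonormal bases. Section 2 identifies the obstruction and shows that nearly $mt$ coefficients can be separated in its absence. Section 3 closes the gap between BP and uniqueness when $t/m$ is bounded. All proofs are in the appendix.

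## Notations and definitions

The number $D\ge2$ of components is fixed. An *array* is a $D$-tuple $h=(h_1,\dots,h_D)$ of $m\times t$ matrices, and it is *null* if $\Psi h=0$. A *line* $\ell$ is a row or a column of one of these matrices, so it has $|\ell|=t$ or $|\ell|=m$ positions. The restriction of $h$ to a set $S$ of positions is $h_S$.

We write $\xi_{d,i}$ for column $i$ of $\Xi_d$, and $\phi_{d,j}$ for row $j$ of $\Phi_d$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. Note that $\|\Psi\|_{\rm op}=\sqrt D$. The letter $C$ denotes constants depending only on $D$.

The *spark* of a dictionary is the size of its smallest dependent set of atoms. Every $K$-sparse array is the unique sparsest representation of its data if and only if $2K<\operatorname{spark}\Psi$.

Let $K_1$ be the largest $K$ such that every $K$-sparse $\alpha$ is the unique solution of (2). By the null space property [4], $K\le K_1$ if and only if
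$$\|h_S\|_1<\tfrac12\|h\|_1\qquad\text{for all null }h\ne0\text{ and all }|S|\le K. \tag{3}$$

In the *generic model*, the $2D$ bases are independent Haar orthogonal matrices. Limits are taken as $m\to\infty$, with $t=t(m)\ge m$ arbitrary, and "w.h.p." means with probability tending to one. Finally, $g$ is a standard normal variable, and
$$R(z)=\mathbb P(|g|>z),\qquad \rho_*=R\big(\sqrt{2\log2}\big)\approx0.2390 .$$

## 1 Separation With Both Morphologies

### 1.1 Uniqueness of the sparsest decomposition

**Crosses :** Let $d\ne e$. The mixed atom $\xi_{d,i}\phi_{e,j}$ takes its spectrum from component $d$ and its spatial shape from component $e$. It occupies a single row in the basis of $d$, and a single column in the basis of $e$.

The difference of these two expansions is a null array, which we call a *cross*. Row $i$ of $h_d$ equals $\phi_{e,j}\Phi_d^\top$, column $j$ of $h_e$ equals $-\Xi_e^\top\xi_{d,i}$, and all other entries vanish. Crosses exist whatever the bases are.

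**Proposition 1 (Additive uncertainty principle).** *For any orthonormal bases, let $s_\Xi$ and $s_\Phi$ be the sparks of the families $(\xi_{d,i})$ and $(\phi_{d,j})$. Then*
$$s_\Xi+s_\Phi-2\le\operatorname{spark}\Psi\le m+t .$$
*In the generic model, $\operatorname{spark}\Psi=m+t$ almost surely.*

The lower bound is a block version of the Khatri–Rao lemma of Sidiropoulos and Bro [9], and also rests on Sylvester's rank inequality. For the Dirac and Fourier bases of $\mathbb Z_p^2$ with $p$ prime, the value $2p$ follows from Meshulam's inequality [10].

### 1.2 The exact threshold of Basis Pursuit

**The threshold function :** Put
$$\psi(x)=\min\{|x|,\,2-|x|\},\qquad f(a)=\mathbb E\,\psi(ag).$$
Up to rounding, $\frac12\sup_{b>0}\sum_p\psi(bh_p)$ is the number of entries needed to collect half of $\|h\|_1$. We evaluate this count on arrays made of Gaussian rows with norms $r_i$ and Gaussian columns with norms $c_j$. For $0<\gamma\le1$, define
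$$G_{\gamma,r,c}(a)=\sum_if(ar_i)+\gamma\sum_jf\Big(\frac{ac_j}{\sqrt\gamma}\Big),\qquad
\kappa(\gamma)=\frac12\inf_{r,c}\ \max_{a\ge0}\ G_{\gamma,r,c}(a). \tag{4}$$
The infimum is over non-empty finite positive sequences with $\|r\|=\|c\|$. Define also
$$\sigma=-\min_{b>0}\frac{f(b)}{b^2}\approx0.08738,\qquad
\kappa(0)=\frac12\max_{a\ge0}\big(f(a)-\sigma a^2\big)\approx0.2111 .$$
These extrema are attained at $b_*\approx4.325$ and $a_*\approx0.7563$. We set $\gamma_*=(a_*/b_*)^2\approx0.0306$.

**Theorem 1 (Exact threshold).** *In the generic model, if $m/t\to\gamma\in[0,1]$, then $K_1/t\to\kappa(\gamma)$ in probability. In particular, the limit does not depend on $D$.*

Let $\kappa_1(\gamma)=\frac12\max_a\big(f(a)+\gamma f(a/\sqrt\gamma)\big)$ be the value given by a single cross.

**Proposition 2 (Evaluation).**

*(i) For $\gamma_*\le\gamma\le1$, we have $\kappa(\gamma)=\kappa_1(\gamma)=R(w)+\gamma R(w\sqrt\gamma)$, where $w>0$ solves*
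$$e^{-w^2/2}+\sqrt\gamma\,e^{-\gamma w^2/2}=\tfrac12(1+\sqrt\gamma).$$

*(ii) For all $0<\gamma\le1$, we have $\kappa(0)\le\kappa(\gamma)\le(1+\gamma)\rho_*$, and $\kappa(\gamma)\le\kappa_1(s\gamma)$ for every integer $s\ge1$.*

*(iii) $\kappa(\gamma_*/s)=\kappa(0)$ for every integer $s\ge1$.*

| $\lim m/t$ | $1$ | $1/2$ | $1/4$ | $0$ |
|---|---|---|---|---|
| Uniqueness limit divided by $t$ | 1 | 0.75 | 0.625 | 0.5 |
| BP threshold divided by $t$ | 0.478 | 0.349 | 0.273 | 0.211 |

For $m=t$, the threshold is $(\rho_*+o(1))(m+t)$, and a single cross is extremal. For $m\ll t$, an extremal array joins one row to about $\gamma_*t/m$ columns.

**Relation to error correction :** Dwork, McSherry and Talwar [11] found $\rho_*$ as the fraction of errors that $\ell_1$ decoding corrects in a Gaussian code of vanishing rate. The idea of counting the entries that carry half the mass of a Gaussian vector is theirs. Here the null space fills at least half of the coefficient space, so the main task is to show that its compressible elements consist of Gaussian lines.

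### 1.3 Comparison with a single morphology

**Proposition 3.** *Suppose that $\Xi_1=\Xi_2$ and that $\Phi_1,\Phi_2$ are independent Haar matrices. Then $K_1\le0.201\,t$ w.h.p.*

Since $\kappa\ge\kappa(0)>0.211$, the suggestion of [1] is correct for generic bases at every aspect ratio.

The advantage grows with the number of components. If they all share one spectral basis, the bound of [12] on neighbourly polytopes gives $K_1=O(t/\log D)$, whereas Theorem 1 loses nothing as $D$ increases.

Random bases are nevertheless not the best ones. For $D=2$ and $m=t$, taking the Dirac and Hadamard bases in each factor gives $K_1\ge0.914\,t-1$ by [3]. This is almost twice the generic value.

## 2 Beyond The Worst Case

### 2.1 Crosses are the only obstruction

For a family $\mathcal H$ of lines, let $\mathcal X(\mathcal H)$ be the span of the crosses whose row and column both belong to $\mathcal H$. Crosses rule out any restricted isometry property of order $m+t$. Once they are factored out, a lower isometry bound holds at a far higher order.

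**Theorem 2 (Isometry modulo crosses).** *Let $1/m\le\delta\le\nu$, with $\nu\to0$ and $\delta\log^4m\to0$. In the generic model, the following holds w.h.p. Let $\mathcal H$ be any family of at most $\nu m$ rows and at most $\nu t$ columns, with union $H$. Let $v$ be any array such that $v_{H^c}$ has at most $\delta|\ell|$ non-zero entries on each line $\ell$. Then*
$$\operatorname{dist}\big(v,\mathcal X(\mathcal H)\big)\le4\,\|\Psi v\|.$$

In particular, a null array with $o(mt/\log^4m)$ non-zero entries is exactly a combination of crosses on $o(m)$ rows and $o(t)$ columns. Theorem 2 is the main step towards Theorem 1.

**Relation to product codes :** Over finite fields, the low-weight words in the dual of a random product code are sums of few rows and columns [13, 14]. Theorem 2 is a Euclidean counterpart for the dictionary (1). It shares with [13] the split into heavy and light lines, while the counting argument is replaced by chaining.

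### 2.2 Arrays with no crowded line

**Theorem 3.** *In the generic model, fix $\rho<\rho_*$ and let $K=o(mt/\log^4m)$. Then w.h.p. BP recovers every $K$-sparse array having at most $\rho|\ell|$ non-zero entries on each line $\ell$. If instead $\rho_*<\rho\le1$, then w.h.p. BP fails for an array that obeys this line constraint and has at most $\rho(m+t)$ non-zero entries.*

Thus the two dimensions do multiply, up to logarithms, provided no line is crowded.

Row and column constraints were used in [15] to recover a fixed matrix from a sparse Kronecker sketch. Nearly linear sparsity is also known for random supports in incoherent bases [16]. Theorem 3 holds for all admissible supports and signs at once, with the optimal line density.

## 3 A Step Further - Reaching The Uniqueness Limit

BP attains about half of the uniqueness limit or less. The description of its failures suggests a remedy, which is to leave a few lines unpenalized. Fix an integer $q$. For a union $H$ of at most $q$ lines and a set $\Omega$ of at most $q^2$ positions, consider the linear program
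$$\min_\beta\|\beta_{H^c}\|_1\quad\text{s.t.}\quad\Psi\beta=\mathbf X,\quad\beta_\Omega=0. \tag{5}$$

**Theorem 4.** *In the generic model, the following holds w.h.p. for all $\mathbf X$. Every sparsest representation $\alpha$ of $\mathbf X$ with $\|\alpha\|_0\le qm/10$ is the unique solution of one of the programs (5).*

There are $(Dmt)^{O(q^2)}$ such programs. When $t/m$ is bounded, take $q\ge5(1+t/m)$, solve them all, and keep the sparsest output. This recovers every array with fewer than $(m+t)/2$ non-zero entries, which no method can improve by Proposition 1.

The exponent is too large for practical use. The closest earlier result is ProSparse [17], which reaches the uniqueness limit for the Fourier and Dirac bases through Prony's method.

## 4 Conclusion

For generic bases, spectral and spatial diversity add in the worst case, and the threshold of BP is given by (4). They multiply, up to logarithms, when no row or column is crowded. Both facts come from the mixed atoms, which belong equally well to two components.

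The asymptotic results concern noiseless data, a growing number of channels, and components that differ pairwise in both bases. They do not cover three-channel images or fixed transforms such as wavelets. We also leave open whether the factor $\log^4m$ can be removed.

## Appendix : Proofs

Theorem 2 is proved before Theorem 1, which depends on it.

### Proof of Proposition 1

A cross gives the upper bound.

Let $h\ne0$ be null, with $a$ non-zero rows and $b$ non-zero columns in total. Let the columns of $P$ be the $a$ corresponding spectral atoms, and let the rows of $Q$ be the $b$ corresponding spatial atoms. Let $A$ be the matrix $\operatorname{diag}(h_1,\dots,h_D)$ with its zero lines deleted. Then $PAQ=0$.

The rows of $AQ$ are the non-zero rows of the matrices $h_d\Phi_d$, so $AQ\ne0$. The columns of $P$ are therefore dependent, which gives $\operatorname{rank}P\ge s_\Xi-1$. Likewise $\operatorname{rank}Q\ge s_\Phi-1$. Sylvester's inequality, applied twice, gives
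$$\operatorname{rank}P+\operatorname{rank}Q\le a+b-\operatorname{rank}A .$$

The bipartite graph of the support of $A$ has $a+b$ vertices and $\|h\|_0$ edges. It has no isolated vertex, so it has at most $\operatorname{rank}A$ connected components. Hence $\|h\|_0\ge a+b-\operatorname{rank}A$, and the lower bound follows.

Independent uniformly distributed subspaces are almost surely in general position. In the generic model we therefore have $s_\Xi=m+1$ and $s_\Phi=t+1$. ∎

### Proof of Proposition 2

Let $\chi(z)=\sqrt{2/\pi}\,e^{-z^2/2}$. Direct integration gives
$$f'(a)=\chi(0)-2\chi(1/a),\qquad f(a)-af'(a)=2R(1/a). \tag{6}$$
So $f$ is strictly concave and 1-Lipschitz on $[0,\infty)$. It vanishes at $0$, tends to $-\infty$, and has maximum $2\rho_*$.

The function $u(z)=z^2f(1/z)$ satisfies
$$u'=\chi(0)-2\chi+4zR,\qquad u''=4R-2z\chi .$$
The ratio $R/\chi$ decreases, so $u''$ changes sign once, from positive to negative. Since $u'(0)<0<u'(\infty)$, the derivative $u'$ has a single zero. Hence $f(b)/b^2$ decreases on $(0,b_*]$ and increases afterwards. For any positive sequence $x$ of norm one, it follows that
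$$\sum_if(bx_i)\ge f(b)\ \ \text{if }b\le b_*,\qquad\quad\sum_if(bx_i)\ge-\sigma b^2\ \ \text{for all }b. \tag{7}$$
Also $f'(a_*)=2\sigma a_*>0$ and $f'(b_*)=-2\sigma b_*<0$, so $a_*<b_*$. By scaling, we may take $\|r\|=\|c\|=1$ in (4).

*Proof of (i).* Let $\gamma\ge\gamma_*$, so that $b_*\sqrt\gamma\ge a_*$. At $a=b_*\sqrt\gamma$, the derivative of $f(a)+\gamma f(a/\sqrt\gamma)$ is at most
$$f'(a_*)+\sqrt\gamma f'(b_*)=2\sigma(a_*-b_*\sqrt\gamma)\le0. \tag{8}$$
The maximizer $\bar a$ of this function thus satisfies $\bar a\le\bar a/\sqrt\gamma\le b_*$. By (7), $G_{\gamma,r,c}(\bar a)\ge2\kappa_1(\gamma)$ for all $r,c$, so $\kappa(\gamma)=\kappa_1(\gamma)$. The explicit form follows from (6), with $w=1/\bar a$.

*Proof of (ii).* By (7), $G_{\gamma,r,c}(a_*)\ge f(a_*)-\sigma a_*^2=2\kappa(0)$. Taking $r=(1)$ and $c$ with $s$ equal entries gives $\kappa(\gamma)\le\kappa_1(s\gamma)$. Finally, $\kappa_1(\gamma)\le\frac12(1+\gamma)\max f=(1+\gamma)\rho_*$.

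*Proof of (iii).* At $\gamma=\gamma_*$, the derivative in (8) vanishes. So $\bar a=a_*$ and $\kappa_1(\gamma_*)=\kappa(0)$. Now apply (ii). ∎

### Proof of Theorem 2

For $y\in\mathbb R^n$, let $\Delta(y)$ be the quadratic Wasserstein distance between the empirical law of the entries of $\sqrt n\,y$ and $\mathcal N(0,\|y\|^2)$. The function $\Delta$ is absolutely homogeneous and 2-Lipschitz.

**Definition 1.** *A vector $y$ is $\epsilon$-Gaussian if $\Delta(y)\le\epsilon\|y\|$.*

For such a vector, with $\epsilon\le1/4$, the optimal coupling gives three facts.

- **(G1)** We have $\big|\|y\|_1-\sqrt{2n/\pi}\,\|y\|\big|\le\epsilon\sqrt n\|y\|$. Hence $\sqrt n\|y\|\le2\|y\|_1$. By Cauchy–Schwarz, any $\epsilon^2n$ entries carry at most $2\epsilon\|y\|_1$.
- **(G2)** The $k$ entries of largest modulus carry a fraction of $\|y\|_1$ within $4\epsilon$ of $\theta(k/n)$. Here $\theta$ is the increasing function defined by $\theta(R(z))=e^{-z^2/2}$, so that $\theta(\rho_*)=1/2$.
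- **(G3)** For all $b>0$, we have $\big|\sum_j\psi(by_j)-nf(b\|y\|/\sqrt n)\big|\le2\epsilon b\|y\|_1$.

The first lemma is a standard net argument. See [18] for the analogous statement on sparse projections of Gaussian data.

**Lemma 1.** *Let $\nu\to0$ and fix $\epsilon>0$. Let $W_d=\Xi_d$ and $n=m$, or $W_d=\Phi_d^\top$ and $n=t$. Then w.h.p.:*

*(a) any set of at most $\nu n$ columns of $[W_1\cdots W_D]$ has a Gram matrix within $\epsilon$ of the identity in operator norm;*

*(b) if $x$ is a combination of at most $\nu n$ columns of the matrices $W_e$, $e\ne d$, then $W_d^\top x$ is $\epsilon$-Gaussian.*

*Proof.* For a fixed unit coefficient vector $v$, the vector $y(v)=W_d^\top\sum_{e\ne d}W_ev_e$ is rotation invariant and has norm at most $\sqrt D$. The mean of $\Delta$ on the unit sphere tends to zero, by the law of large numbers. By concentration on the sphere, $\mathbb P(\Delta(y(v))>\eta)$ is exponentially small in $n$ for each fixed $\eta>0$.

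The $\nu n$-sparse unit vectors have an $\eta$-net of size $e^{o(n)}$, and $v\mapsto\Delta(y(v))$ is $2\sqrt D$-Lipschitz. The supremum of $\Delta(y(v))$ over these vectors therefore tends to zero in probability.

If $v$ involves only one basis, then $\|y(v)\|=1$, and the coupling gives
$$\|y(v)_I\|\le\Delta(y(v))+(3|I|/n)^{1/4}$$
for every index set $I$. So the off-diagonal blocks of the Gram matrices are uniformly $o(1)$, which proves (a). In turn, (a) gives $\|y(v)\|\ge1/2$ for every sparse unit $v$, which proves (b). ∎

The second lemma combines entrywise sampling, as in [19], with chaining in the operator norm, as in [20]. We use two published inequalities.

- *Matrix Bernstein* [21, Theorem 7.3.1]. Let $E$ be a sum of independent centred matrices of operator norm at most $L$. Suppose $\mathbb EEE^\top\preceq V_1$ and $\mathbb EE^\top E\preceq V_2$, and put $v_0=\max_i\|V_i\|_{\rm op}$. For $\lambda\ge\sqrt{v_0}+L/3$,
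$$\mathbb P(\|E\|_{\rm op}\ge\lambda)\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{v_0}\exp\Big(-\frac{\lambda^2/2}{v_0+L\lambda/3}\Big).$$
- *Concentration on $SO(t)$* [22, Theorem 5.17]. A function that is $L$-Lipschitz for the Frobenius norm exceeds its Haar mean by $CL\sqrt{x/t}$ with probability at most $e^{-x}$.

**Lemma 2.** *Let $1/m\le\delta\le1$. Let $\mathcal L$ be the set of $m\times t$ matrices $A$ with $\|A\|\le1$, at most $\delta t$ non-zero entries per row, and at most $\delta m$ per column. Let $U\in O(m)$ be fixed and let $V\in O(t)$ be Haar. Then w.h.p., uniformly in $U$,*
$$\sup_{A,B\in\mathcal L}\langle UAV,B\rangle\le C\sqrt\delta\,\log^2m .$$

*Proof. Covering.* Let $1/(12m)\le\lambda\le1$, and put
$$s=8\delta t\lambda^{-2}\log m,\qquad\zeta=\lambda/(\delta\sqrt{mt}).$$
Given $A\in\mathcal L$, delete its entries of modulus below $\zeta$. By the Schur test, the deleted part has operator norm at most $\lambda$.

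Keep each remaining entry independently with probability $p_{ij}=\min(1,sA_{ij}^2)$, and divide it by $p_{ij}$. The sampling error $E$ has independent centred entries, supported in the support of $A$. They have variance at most $1/s$ and modulus at most $1/(s\zeta)\le\lambda/(8\log m)$.

Apply matrix Bernstein with $V_1=(\delta t/s)I_m$ and $V_2=(\delta m/s)I_t$, so that $v_0=\lambda^2/(8\log m)$. This gives $\mathbb P(\|E\|_{\rm op}\ge\lambda)\le8m^{-2}$. By Markov's inequality, at most $2s$ entries are kept with probability at least $1/2$. So some $2s$-sparse $\tilde A$ satisfies $\|A-\tilde A\|_{\rm op}\le2\lambda$, and hence $\|\tilde A\|\le3\sqrt m$.

Since $mt/s\le m^2$, the $2s$-sparse matrices of norm at most $3\sqrt m$ have a Frobenius $\lambda$-net of size $e^{Cs\log m}$. Thus $\mathcal L$ is covered by that many operator-norm balls of radius $3\lambda$.

Take $\lambda=2^{-k}/6$ for $1\le k\le k_1=\lceil\log_2m\rceil$. We obtain operator-norm $2^{-k}$-nets $\mathcal N_k\subset\mathcal L$ with
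$$\log|\mathcal N_k|\le n_k:=C4^k\delta t\log^2m .$$
Set $\mathcal N_0=\{0\}$.

*Chaining.* Let $\|Y\|_{(\delta)}$ be the supremum of $\langle Y,B\rangle$ over unit matrices $B$ with at most $\delta t$ non-zero entries per row. Its square is the sum, over the rows of $Y$, of the $\lfloor\delta t\rfloor$ largest squared entries. For fixed $M$, each row of $MV$ is uniform on a sphere, so
$$\mathbb E\|MV\|_{(\delta)}^2\le C\delta\log(e/\delta)\,\|M\|^2 .$$
The map $V\mapsto\|MV\|_{(\delta)}$ is $\|M\|_{\rm op}$-Lipschitz. It is unchanged when a column of $V$ changes sign, so concentration on $SO(t)$ applies to it.

Use this with $x=3n_k$ for every $M=U(A-A')$, where $A\in\mathcal N_k$, $A'\in\mathcal N_{k-1}$ and $\|A-A'\|_{\rm op}\le3\cdot2^{-k}$. These matrices satisfy $\|M\|\le2$. Outside an event of probability $\sum_ke^{-n_k}\to0$, they all obey
$$\|MV\|_{(\delta)}\le C\sqrt\delta\log m .$$
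Each $A\in\mathcal L$ is a sum of $k_1$ such differences and a remainder of Frobenius norm at most $\sqrt m\,2^{-k_1}\le\sqrt\delta$. Summing proves the lemma. ∎

We now prove the theorem, in two steps.

*Arrays supported on $H$.* Let the columns of $P$ be the atoms $\xi_{d,i}$ indexed by the rows in $\mathcal H$. Let the rows of $Q$ be the atoms $\phi_{e,j}$ indexed by the columns in $\mathcal H$. By Lemma 1(a), $P$ has full column rank, $Q$ has full row rank, and their pseudo-inverses have operator norm at most $3/2$.

Given a matrix $Y$ with rows $Y_{d,i}$ and a matrix $Z$ with columns $Z_{e,j}$, define an array $\Gamma(Y,Z)$ as follows. Place $Y_{d,i}\Phi_d^\top$ on row $(d,i)$, place $\Xi_e^\top Z_{e,j}$ on column $(e,j)$, and add. Every array supported on $H$ has this form, and
$$\Psi\,\Gamma(Y,Z)=PY+ZQ,\qquad\|\Gamma(Y,Z)\|\le\|Y\|+\|Z\|.$$

If $M$ is the matrix unit at $((d,i),(e,j))$, then $\Gamma(MQ,-PM)$ is a cross when $d\ne e$, and is zero when $d=e$. Hence $\mathcal X(\mathcal H)$ is the set of all arrays $\Gamma(MQ,-PM)$.

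Put $W=PY+ZQ$ and $M=-P^\dagger Z$. Then
$$Y-MQ=P^\dagger W,\qquad Z+PM=(I-PP^\dagger)WQ^\dagger .$$
Every array $v'$ supported on $H$ therefore satisfies
$$\operatorname{dist}\big(v',\mathcal X(\mathcal H)\big)\le3\|\Psi v'\|. \tag{9}$$

*General arrays.* Write $v=v'+L$, with $v'=v_H$. The elements of $\mathcal X(\mathcal H)$ are null and supported on $H$, so we may assume that $v'$ is orthogonal to $\mathcal X(\mathcal H)$. We have
$$\|\Psi v\|^2=\|\Psi v'\|^2+\|L\|^2+\sum_{d\ne e}\big\langle U_{ed}L_dV_{de},\,L_e+2v'_e\big\rangle,$$
where $U_{ed}=\Xi_e^\top\Xi_d$ and $V_{de}=\Phi_d\Phi_e^\top$ are independent Haar matrices. By Lemma 2, applied conditionally on $U_{ed}$, the terms in $L_e$ are $o(1)\|L\|^2$.

The matrix $v'_e$ is supported on the union of a set $I$ of at most $\nu m$ rows and a set $J$ of at most $\nu t$ columns. Each column of $L_d$ is $\nu m$-sparse. Lemma 1(a), with $2\nu$ in place of $\nu$, shows column by column that the rows $I$ of $U_{ed}L_d$ have total norm $o(1)\|L_d\|$. Multiplication by $V_{de}$ preserves this norm. The same argument bounds the columns $J$ of $U_{ed}L_dV_{de}$.

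The whole sum over $d\ne e$ is thus $o(1)\|v\|^2$, uniformly in $\mathcal H$ and $v$. With (9), we obtain $\|\Psi v\|^2\ge(1/9-o(1))\|v\|^2$, which proves the theorem. ∎

### Proof of Theorem 1

We first describe all compressible null arrays.

**Lemma 3.** *Fix $0<\epsilon\le1/4$ and let $N=o(mt/\log^4m)$. Then w.h.p. every null array $h$ can be written as*
$$h=\sum_{\ell\in\mathcal G}y_\ell+z,$$
*where $\mathcal G$ is a family of lines and each $y_\ell$ is a non-zero $\epsilon$-Gaussian vector placed on $\ell$. Moreover, if $\tau$ is the Euclidean distance from $h$ to the $N$-sparse arrays, then:*

*(i) $\|z\|\le C\tau/\epsilon$;*

*(ii) there are disjoint sets $T_\ell\subset\ell$ with $|\ell\setminus T_\ell|\le\epsilon^2|\ell|$ and $\|(h-y_\ell)_{T_\ell}\|_1\le2\epsilon\|y_\ell\|_1$;*

*(iii) the sequences $r$ and $c$ of the norms $\|y_\ell\|$, over the rows and the columns of $\mathcal G$ respectively, satisfy $\big|\|r\|-\|c\|\big|\le\epsilon\|r\|+C\tau/\epsilon$.*

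*Proof.* Write $N=\eta\,mt/\log^4m$, with $\eta\to0$. Set $\delta=\max(1/m,\sqrt\eta/\log^4m)$ and $\nu=\max(\delta,\sqrt\eta)$.

Let $\Lambda$ index the $N$ entries of $h$ of largest modulus. Let $\mathcal H$ be the family of lines with $|\Lambda\cap\ell|>\delta|\ell|$. It contains at most $N/(\delta t)\le\nu m$ rows and at most $N/(\delta m)\le\nu t$ columns.

We have $\|\Psi h_\Lambda\|=\|\Psi h_{\Lambda^c}\|\le\sqrt D\,\tau$. Theorem 2, applied to $h_\Lambda$, gives
$$h=\Gamma(MQ,-PM)+w,\qquad\|w\|\le C\tau,$$
and we may take $M$ to vanish on its entries with $d=e$.

Let $y_\ell$, for $\ell\in\mathcal H$, be the rows and columns in the definition of $\Gamma(MQ,-PM)$. They are $\epsilon$-Gaussian by Lemma 1(b). The rows have total norm $\|MQ\|$ and the columns have total norm $\|PM\|$. By Lemma 1(a), both equal $(1+o(1))\|M\|$.

Let $\mathcal G$ consist of the lines $\ell\in\mathcal H$ on which the restriction of $w$ has norm less than $\epsilon\|y_\ell\|$. The discarded rows have total norm at most $\|w\|/\epsilon$, and so do the discarded columns. Putting them into $z$, together with $w$, gives (i) and (iii).

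Let $T_\ell$ consist of the positions of $\ell$ that lie on no other line of $\mathcal H$. Then $|\ell\setminus T_\ell|\le\nu|\ell|$, and $h-y_\ell=w$ on $T_\ell$. Cauchy–Schwarz and (G1) give (ii). ∎

*Lower bound.* Put $\gamma_m=m/t$ and $k=K_1+1$. Since $\kappa\le2\rho_*<1/2$, we may assume $k\le t/2$. By (3), there are a null array $h$ and a set $S$ with
$$|S|\le k,\qquad\|h\|_1=\sqrt t,\qquad\|h_S\|_1\ge\tfrac12\sqrt t .$$

Apply Lemma 3 with a small fixed $\epsilon$ and $N=\lceil t\sqrt m\rceil$. Here $\tau\le\|h\|_1/\sqrt N\le m^{-1/4}$, so $C\tau/\epsilon\le\epsilon$ for large $m$. By (ii) and (G1), $\|h_{T_\ell}\|_1\ge(1-4\epsilon)\|y_\ell\|_1$. The sets $T_\ell$ are disjoint, so
$$\sum_\ell\|y_\ell\|_1\le(1+C\epsilon)\sqrt t,\qquad\sum_ir_i+\sqrt{\gamma_m}\sum_jc_j\le2, \tag{10}$$
where the second bound uses (G1) again.

By (iii), $\big|\|r\|-\|c\|\big|\le3\epsilon$. Also,
$$\|r\|+\|c\|+\epsilon\ge\|h\|\ge\|h_S\|_1/\sqrt k\ge1/\sqrt2 .$$
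Hence $\|r\|\ge1/3$, and $\max_ir_i\ge\|r\|^2/\sum_ir_i\ge1/18$.

Put $S_\ell=S\cap T_\ell$, so that $\sum_\ell|S_\ell|\le k$. We have $\|z_S\|_1\le\epsilon\sqrt t$, and each $y_\ell$ has at most $2\epsilon\|y_\ell\|_1$ of its mass outside $T_\ell$. Therefore
$$\sum_\ell\|(y_\ell)_{S_\ell}\|_1\ge(\tfrac12-C\epsilon)\sqrt t .$$
Use $\psi(x)\le2-|x|$ on $S_\ell$ and $\psi(x)\le|x|$ elsewhere. For every $a>0$, this gives
$$\sum_\ell\sum_{p\in\ell}\psi\big(a\sqrt t\,y_\ell(p)\big)\le2k+a\sqrt t\sum_\ell\big(\|y_\ell\|_1-2\|(y_\ell)_{S_\ell}\|_1\big)\le2k+C\epsilon at .$$
By (G3) and (10), the function $G=G_{\gamma_m,r,c}$ thus satisfies
$$G(a)\le2k/t+C\epsilon a\qquad\text{for all }a>0. \tag{11}$$

Now multiply $c$ by $\|r\|/\|c\|=1+O(\epsilon)$. If $\gamma>0$, also replace $\gamma_m$ by $\gamma$. Since $f$ is 1-Lipschitz and $f(0)=0$, (10) shows that these changes alter $G(a)$ by at most $C\epsilon a$ for large $m$. So (11) still holds, and $(r,c)$ is now admissible in (4).

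It remains to locate the maximum of $G$. If $G'(180)\ge0$, then (6) and $\max_ir_i\ge1/18$ give
$$G(180)\ge G(180)-180\,G'(180)\ge2R(1/10)>1.8 .$$
This contradicts (11) for small $\epsilon$, since $2k/t\le1$. The concave function $G$ therefore attains its maximum in $[0,180]$, and $\max G\le2k/t+C\epsilon$.

If $\gamma>0$, this gives $k/t\ge\kappa(\gamma)-C\epsilon$. If $\gamma=0$, the same bound follows from $\kappa(\gamma_m)\ge\kappa(0)$.

*Upper bound.* Every null array $h\ne0$ satisfies
$$K_1\le\frac12\sup_{b>0}\sum_p\psi(bh_p). \tag{12}$$
To see this, let $k$ be the least number of entries carrying half of $\|h\|_1$. Then $K_1\le k-1$ by (3). Let $S$ index the $k-1$ largest moduli, and let $1/b$ be the $k$-th largest modulus. Then
$$\sum_p\psi(bh_p)=2(k-1)+b\big(\|h_{S^c}\|_1-\|h_S\|_1\big)\ge2(k-1).$$

Given unit sequences $r$ and $c$, pad them with zeros to column vectors of lengths $m$ and $t$. Define a null array by
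$$h_1=r\,c^\top\Phi_2\Phi_1^\top,\qquad h_2=-\Xi_2^\top\Xi_1\,r\,c^\top,\qquad h_d=0\quad(d>2).$$
If $\gamma>0$, take a fixed pair $(r,c)$ that is nearly optimal in (4). If $\gamma=0$, take $r=(1)$ and let $c$ have $\lfloor\gamma_*t/m\rfloor=o(t)$ equal entries.

By Lemma 1(b), the rows of $h_1$ and the columns of $h_2$ are $o(1)$-Gaussian, with norms $r_i$ and $c_j$. In both cases $\|h\|_1=O(\sqrt t)$. By (G3), the function
$$F(a)=\frac1t\sum_p\psi(a\sqrt t\,h_p)$$
converges in probability, uniformly on bounded intervals. Its limit is $G_{\gamma,r,c}$ if $\gamma>0$, and $f(a)+\gamma_*f(a/\sqrt{\gamma_*})$ if $\gamma=0$.

The functions $F$ are concave and vanish at $0$, and their limit tends to $-\infty$. Their suprema therefore converge as well. Inequality (12) and the identity $\kappa_1(\gamma_*)=\kappa(0)$ complete the proof. ∎

### Proof of Proposition 3

Let $\eta=0.18$, and let $v$ be a fixed unit row vector with $\lceil\eta^2t\rceil$ equal non-zero entries. Place $v\Phi_2\Phi_1^\top$ on the first row of $h_1$, place $-v$ on the first row of $h_2$, and set all other entries to zero. This array is null, and $v\Phi_2\Phi_1^\top$ is uniform on the sphere.

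As above, $F$ and its supremum converge, and the limit of $F(a)$ is
$$f(a)+\eta^2\psi(a/\eta)\le f(a)-\eta a+2\eta^2 .$$
By (6), the right-hand side has maximum $2R(w)+2\eta^2$, where $\chi(0)-2\chi(w)=\eta$. Here $w\approx1.3775$, and the maximum is approximately $0.4015<0.402$. Now apply (12). ∎

### Proofs of Theorems 3 and 4

**Lemma 4.** *Fix an integer $q\ge0$ and $\rho<\rho_*$, and let $K=o(mt/\log^4m)$. Then the following holds w.h.p. Let $H$ be a union of at most $q$ lines. Let $S\subset H^c$ satisfy $|S|\le K$ and $|S\cap\ell|\le\rho|\ell|$ for every line $\ell$. Then every null $h$ with $h_{H^c}\ne0$ satisfies*
$$\|h_S\|_1<\tfrac12\|h_{H^c}\|_1 .$$

*Proof.* Apply Lemma 3 with $N=o(mt/\log^4m)$ chosen so that $(K+t)/N\to0$. Keeping $H$ and the $N-qt$ largest remaining entries shows that $\tau\le\|h_{H^c}\|_1/\sqrt{N-qt}$. Hence
$$\|z_S\|_1\le\sqrt K\,\|z\|=o(1)\|h_{H^c}\|_1 .$$

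Let $\mathcal G'$ be $\mathcal G$ without the lines that form $H$. Each $\ell\in\mathcal G'$ meets $H$ in at most $q\le\epsilon^2|\ell|$ positions. By Lemma 3(ii) and (G1),
$$\|h_{H^c}\|_1\ge\sum_{\ell\in\mathcal G'}\|h_{T_\ell\setminus H}\|_1\ge(1-6\epsilon)\sum_{\ell\in\mathcal G'}\|y_\ell\|_1 .$$
By (G2),
$$\|h_S\|_1\le(\theta(\rho)+4\epsilon)\sum_{\ell\in\mathcal G'}\|y_\ell\|_1+\|z_S\|_1 .$$
Since $\theta(\rho)<1/2$, a small enough $\epsilon$ proves the lemma. ∎

*Proof of Theorem 3.* Lemma 4 with $q=0$ is the null space property for each admissible support. This gives recovery.

For the converse, let $h$ be a cross. Let $S$ consist of the $\lfloor\rho t\rfloor$ entries of largest modulus in its row and the $\lfloor\rho m\rfloor$ entries of largest modulus in its column. Every other line contains at most one point of $S$, so $S$ obeys the line constraint.

By Lemma 1(b) and (G2), w.h.p. $\|h_S\|_1>\|h_{S^c}\|_1$. The arrays $h_S$ and $-h_{S^c}$ represent the same data, so BP does not recover $h_S$. ∎

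*Proof of Theorem 4.* Let $\mathcal H$ be the family of lines on which more than one fifth of the entries of $\alpha$ are non-zero, and let $H$ be their union. Each such line contains more than $m/5$ non-zero entries, so $\mathcal H$ has at most $q/2$ rows and at most $q/2$ columns.

Apply Lemma 4 with $\rho=1/5$ and $S=\operatorname{supp}\alpha\setminus H$. Every null $h$ with $h_{H^c}\ne0$ then satisfies
$$\|(\alpha+h)_{H^c}\|_1>\|\alpha_{H^c}\|_1 .$$
The remaining null arrays are supported on $H$. By Theorem 2, with $\delta=\nu=m^{-1/2}$, they form the space $\mathcal X(\mathcal H)$, whose dimension is at most $q^2$.

Since $\alpha$ is a sparsest representation, no non-zero null array is supported within $\operatorname{supp}\alpha$. The coordinates outside $\operatorname{supp}\alpha$ therefore separate the points of $\mathcal X(\mathcal H)$, and some set $\Omega$ of at most $q^2$ of them already does so. For this pair $(H,\Omega)$, the array $\alpha$ is the unique solution of (5). ∎

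## References

1. Bobin, J., Moudden, Y., Fadili, J., Starck, J.L.: Morphological diversity and sparsity for multichannel data restoration. J. Math. Imaging Vision **33** (2009)
2. Donoho, D., Huo, X.: Uncertainty principles and ideal atomic decomposition. IEEE Trans. Inform. Theory **47** (2001)
3. Elad, M., Bruckstein, A.: A generalized uncertainty principle and sparse representation in pairs of bases. IEEE Trans. Inform. Theory **48** (2002)
4. Gribonval, R., Nielsen, M.: Sparse representations in unions of bases. IEEE Trans. Inform. Theory **49** (2003)
5. Jokar, S., Mehrmann, V.: Sparse representation of solutions of Kronecker product systems. arXiv:0902.4587
6. Duarte, M., Baraniuk, R.: Kronecker compressive sensing. IEEE Trans. Image Process. **21** (2012)
7. McCoy, M., Tropp, J.: Sharp recovery bounds for convex demixing, with applications. Found. Comput. Math. **14** (2014)
8. Stojnic, M.: Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770
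9. Sidiropoulos, N., Bro, R.: On the uniqueness of multilinear decomposition of $N$-way arrays. J. Chemometrics **14** (2000)
10. Meshulam, R.: An uncertainty inequality for finite abelian groups. European J. Combin. **27** (2006)
11. Dwork, C., McSherry, F., Talwar, K.: The price of privacy and the limits of LP decoding. In: STOC (2007)
12. Linial, N., Novik, I.: How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom. **36** (2006)
13. Kalachev, G., Panteleev, P.: Two-sided robustly testable codes. arXiv:2206.09973
14. Dinur, I., Hsieh, M.H., Lin, T.C., Vidick, T.: Good quantum LDPC codes with linear time decoders. In: STOC (2023)
15. Dasarathy, G., Shah, P., Bhaskar, B.N., Nowak, R.: Sketching sparse matrices. arXiv:1303.6544
16. Candès, E., Romberg, J.: Quantitative robust uncertainty principles and optimally sparse decompositions. Found. Comput. Math. **6** (2006)
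17. Dragotti, P.L., Lu, Y.M.: On sparse representation in Fourier and local bases. IEEE Trans. Inform. Theory **60** (2014)
18. Bickel, P., Kur, G., Nadler, B.: Projection pursuit in high dimensions. Proc. Natl. Acad. Sci. **115** (2018)
19. Achlioptas, D., McSherry, F.: Fast computation of low-rank matrix approximations. J. ACM **54** (2007)
20. Krahmer, F., Mendelson, S., Rauhut, H.: Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math. **67** (2014)
21. Tropp, J.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8** (2015)
22. Meckes, E.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
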